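# Shared Membership Bits Give the Optimal Supersample Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional mutual information (CMI) bounds hide the training set in a supersample and measure how much the learned model reveals about the selection. Many supersample constructions have been proposed, including one for meta-learning in which all tasks share their membership bits. This paper determines what sharing does to the information and which construction is best. Let $I_b$ be the CMI when $N$ training records are selected in $b$ blocks, with one bit per block. We prove that the generalization gap is at most a constant times

$$N^{-1/2}\Big(\sqrt{I_1}+\sum_{b=1,2,4,\dots}I_b/\sqrt b\Big).$$

For every order-invariant learner and every data distribution, no monotone bound built from the informations of any supersample constructions improves on this by more than an absolute constant factor. The proof rests on a comparison inequality that holds for arbitrarily correlated membership variables. The same inequality gives a direct-sum theorem for tasks that share a mask, and a reconstruction attack that uses the optimal order of runs against every algorithm. It follows that CMI is, up to a constant, the smallest complexity measure that survives preprocessing, postprocessing and non-adaptive composition and rules out fitting random labels.

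## 1 Introduction

A meta-learner sees $n$ tasks with $m$ samples each, and a basic problem is to predict its performance on new data from its training performance (Baxter, 2000). Information-theoretic bounds do this by measuring how strongly the output depends on the data (Xu and Raginsky, 2017). In the CMI framework of Steinke and Zakynthinou (2020), each training record is chosen from a pair by a secret bit, and the bound depends on what the output reveals about these bits.

The analyst is free to choose how the training set is hidden. Rezazadeh et al. (2021) and Hellström and Durisi (2022) use $n+nm$ bits for meta-learning. Wen et al. (2025) reduce this to $n+m$ by applying one sample mask to all tasks, and argue that fewer bits give tighter bounds. Their full-sample bound $\sqrt{2I/(nm)}$ cannot hold for all learners: since $I\le(n+m)\log2$, it would make the gap of a memorizing learner vanish. Their proposal nevertheless raises two questions about the whole framework. What does a correlated mask measure? How much can be gained by redesigning the supersample?

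We answer both for each individual learner, up to absolute constants. The answers involve one random variable $K$, the *leakage*, which is essentially the information density of the standard CMI. Table 1 summarizes its role.

| Construction | Related work | Information (this paper) |
|---|---|---|
| Independent bits | Steinke and Zakynthinou (2020) | $\asymp \mathbb EK$ |
| $m$ bits shared by $n$ tasks | Wen et al. (2025) | $\asymp\mathbb E\min\{m,K\}$ |
| $b$ blocks, one bit each | Section 3 | $\asymp\mathbb E\min\{b,K\}$ |
| Any selection law, including leave-one-out and leave-several-out | Haghifam et al. (2022); Lu et al. (2026) | $\ge c\,\mathbb E\Lambda(K)$ |

*Table 1: What supersample constructions measure. The function $\Lambda$ depends only on the construction.*

Our contributions are the following.

- We prove a lower bound on the information of every learner under every supersample construction (Theorem 1). It is tight for shared bits (Theorem 2).
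- We give a generalization bound from shared bits and prove that it is optimal among all constructions and their combinations (Theorem 3). It is never worse than the standard CMI bound by more than a constant, and it can be quadratically smaller.
- We prove a direct-sum theorem for tasks with a common mask (Theorem 4). It shows that the normalization $1/\sqrt{nm}$ is valid for the within-task gap as long as at most half of the mask's entropy is revealed.
- We show that $\Theta(m/\mathrm{CMI})$ runs of any algorithm are necessary and sufficient to reconstruct most of $m$ secret bits. This yields an axiomatic characterization of CMI (Theorem 5).

## 2 Related Work

### 2.1 Supersample Constructions

Alternatives to the standard supersample include wider supersamples (Haghifam et al., 2020), leave-one-out selection (Haghifam et al., 2022; Rammal et al., 2022), and the partitioned leave-$m$-out family of Lu et al. (2026). These works prove upper bounds and compare particular constructions. Lu et al. describe optimization over their family as intractable. To our knowledge, no earlier result compares all selection laws for a fixed learner.

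Hellström and Durisi (2020) bound the gap by the conditional information density, and the upper bound in Theorem 3 follows their change-of-measure approach. What is new is that ordinary mutual informations of shared bits recover such a bound, and that no other construction does better.

### 2.2 Converses and Reconstruction

Livni (2023) and Attias et al. (2024) show that accurate learners for certain convex problems must have large information. Levi and Dagan (2026) build on the latter work to pass from membership inference to reconstruction. Reconstruction from linear statistics goes back to Dinur and Nissim (2003).

The closest predecessor of Theorem 5 is the axiomatic treatment of differential privacy by Blanc, Pires and Pitassi (2025). They show that $O(m\log m)$ randomly preprocessed runs of an algorithm that is not stable in total variation reveal most of its input. From this they derive an equivalence between privacy notions, up to polynomial changes in sample size. We use the same strategy of composing preprocessed copies, but allow a separate preprocessing map for each record. Their argument extracts about one bit per run. Ours extracts a constant fraction of the CMI, which gives a tight count for each algorithm.

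## 3 Preliminaries

**Basic Notations.** Logarithms are natural and all spaces are standard Borel. The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. We write $H$ for Shannon entropy, $H_2$ for binary entropy, and $\langle u\rangle$ for the uniform average of a function $u$ on a Boolean cube.

**Learning and Meta-learning.** A learner $A$ is a randomized map from $N$ independent records $Z=(Z_1,\dots,Z_N)\sim P$ to an output $W$. For a loss with values in $[0,1]$, the gap $\mathrm{gen}$ is the expected population risk minus the expected training risk. Conditionally on its tasks, a meta-learner is a learner with $N=nm$. Its output consists of the meta-parameter and the task parameters.

**CMI-based Framework.** In the *standard experiment*, $\tilde Z$ contains two independent copies of each record, $S$ is uniform on $\{0,1\}^N$, $Z=\tilde Z_S$, and $W=A(Z)$. Put

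$$f(s)=2^N\,\mathbb P(S=s\mid\tilde Z,W),\qquad \imath=\log f(S).$$

Then $\langle f\rangle=1$ and $\mathrm{CMI}_P(A)=I(S;W\mid\tilde Z)=\mathbb E\imath$. For every nonnegative function $\phi$,

$$\mathbb E\,\phi(f,S)=\mathbb E\langle f\,\phi(f,\cdot)\rangle. \tag{1}$$

With $\bar s$ the complement of $s$, define

$$h=\mathbb E\big\langle(\sqrt{f(s)}-\sqrt{f(\bar s)})^2\big\rangle,\qquad K=h+\imath\,\mathbf 1\{\imath>3\}.$$

The number $h\in[0,2]$ is the mean squared Hellinger distance between the output laws on two independent training sets. We call $K\in[0,3N]$ the *leakage*.

**Supersample Schemes.** A scheme $\mathfrak S$ has a public random variable $\Omega$ and an independent secret $V$ with finitely many values. Each value $v$ selects a training set $Z[v]$ from $\Omega$. The information of the scheme is

$$I_{\mathfrak S}(A)=I\big(V;A(Z[V])\mid\Omega\big).$$

We consider two kinds of scheme, each with a distance $\theta$ between secrets.

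- *Pool schemes* apply to i.i.d. records and order-invariant learners. Here $\Omega$ is a pool of $M\ge N$ records, $V$ is an $N$-subset of $[M]$ with an arbitrary law, and $\theta(v,v')=|v\setminus v'|/N$.
- *Mask schemes* apply to all learners, with $N=nm$ records grouped into $n\ge1$ tasks. Here $\Omega$ consists of $\tilde Z$ and independent uniform permutations $\pi_1,\dots,\pi_n$ of $[m]$. The secret $V\in\{0,1\}^m$ has an arbitrary law, and $V_{\pi_i(j)}$ selects record $j$ of task $i$. The distance $\theta$ is the normalized Hamming distance.

The *$b$-block scheme* is the pool scheme that divides the $N$ pairs of $\tilde Z$ into $b$ blocks of nearly equal size and gives each block one uniform bit. Its information is denoted $I_b$.

Suppose that samples are i.i.d. within tasks and the learner ignores their order. Then the permutations in a mask scheme have no effect, and the uniform mask scheme is the sample-level construction of Wen et al. (2025).

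Finally, with $V'$ an independent copy of $V$, define for $k\ge0$

$$\lambda_v(k)=-\log\mathbb E\,e^{-k\theta(v,V')},\qquad \Lambda(k)=\mathbb E\,\lambda_V(k).$$

Both functions are concave, nondecreasing and zero at zero. They do not depend on the learner.

## 4 Optimal Information-theoretic Generalization Bounds

We first compare all schemes, then evaluate those with shared bits, and finally derive the optimal bound. All proofs are in the appendices.

### 4.1 A Comparison Inequality for All Schemes

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every learner, data law, and pool or mask scheme,*

$$I_{\mathfrak S}(A)\ge c\,\mathbb E\,\Lambda(K).$$

The quantity $\Lambda(k)$ is an upper bound on what a Gaussian-noise observation of total strength $k$ reveals about the secret (Lemma 7). Theorem 1 therefore says that a learner which leaks $K$ nats about independent bits reveals, under every scheme, a constant fraction of what such an observation of strength $K$ would reveal.

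### 4.2 The Information in Shared Bits

**Theorem 2.** *For $1\le b\le N$, the $b$-block scheme satisfies*

$$I_b\asymp\mathbb E\min\{b,K\}.$$

*The uniform mask scheme has information $\asymp\mathbb E\min\{m,K\}$. In particular, $\mathrm{CMI}_P(A)\asymp\mathbb EK$.*

Sharing truncates the leakage at the number of bits and, up to constants, does nothing else. This applies to arbitrary meta-learners, including those that train the meta-parameter and the task parameters jointly.

### 4.3 The Optimal Bound

Define

$$\mathcal B=\frac1{\sqrt N}\Big(\sqrt{I_1}+\sum_{b\in\{1,2,4,\dots\},\ b\le N}\frac{I_b}{\sqrt b}\Big).$$

**Theorem 3.** *Let $A$ be an order-invariant learner on $N$ i.i.d. records.*

*(a) For every loss with values in $[0,1]$, $|\mathrm{gen}|\le C\mathcal B$. Moreover $\mathcal B\asymp\mathbb E\sqrt{K/N}$, and*

$$c\,\frac{\mathrm{CMI}_P(A)}N\le\mathcal B\le C\sqrt{\frac{\mathrm{CMI}_P(A)}N}.$$

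*(b) There is an order-invariant learner $A'$ on $N$ i.i.d. records, with its own data law and a binary loss, such that*

$$I_{\mathfrak S}(A')\le I_{\mathfrak S}(A)\ \text{ for every pool scheme }\mathfrak S,\qquad \mathrm{gen}(A')\ge c\,\mathcal B(A).$$

*(c) Let $\Phi$ be any nondecreasing function of the family $(I_{\mathfrak S})_{\mathfrak S}$, indexed by all pool schemes. Suppose $\mathrm{gen}\le\Phi$ holds for all such learners, data laws and losses. Then $\Phi\ge c\,\mathcal B$ for every such learner and data law.*

Thus $1+\lfloor\log_2N\rfloor$ block schemes certify everything that all schemes together can certify. Also, if a learner has standard CMI of order $N$, then no redesign of the supersample can certify a vanishing gap for it.

The quadratic gain allowed by part (a) does occur. Let the data law be atomless, and let $A$ release its unordered training set with probability $N^{-1/2}$ and nothing otherwise. The standard and samplewise CMI bounds have order $N^{-1/4}$. In contrast $\mathcal B\asymp N^{-1/2}$, which matches the gap under the worst loss.

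Part (c) concerns informations about the selection of the whole training set. It extends to schemes that select a fixed number $r\le N$ of records, with $\mathcal B$ computed for the learner that draws the other $N-r$ records itself (Appendix C.2). The case $r=1$ includes the samplewise bound of Zhou et al. (2022). We make no optimality claim for bounds that combine different values of $r$ or also use the loss values.

## 5 Applications

### 5.1 Meta-learning with a Shared Mask

Fix $n$ tasks. Task $i$ has $m$ independent records with law $P^i$ and a base learner $A_i$ with output $W_i$. The base learners use independent randomness. This describes adaptation to new tasks, conditionally on the tasks and the meta-parameter.

With $nm$ independent membership bits, the CMI is $\Sigma=\sum_i\mathrm{CMI}_{P^i}(A_i)$. Let $I_{\rm sh}=I(S;W_1,\dots,W_n\mid\Omega)$ be the information of the mask scheme with a uniform secret $S\in\{0,1\}^m$.

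**Theorem 4.** *For all tasks and base learners,*

$$m\log2\,\big(1-e^{-c\Sigma/m}\big)\le I_{\rm sh}\le\min\{m\log2,\Sigma\}.$$

*Moreover, $S$ can be estimated from $(\Omega,W_1,\dots,W_n)$ with an expected fraction of wrong bits at most $4e^{-c\Sigma/m}$.*

If $I_{\rm sh}\le\frac12m\log2$, the lower bound gives $\Sigma\le CI_{\rm sh}$. The standard CMI bound then shows that the average within-task gap is at most

$$\sqrt{2\Sigma/(nm)}\le C\sqrt{I_{\rm sh}/(nm)}.$$

So the rate proposed by Wen et al. is valid for the within-task gap in this regime, where sharing saves at most a constant factor of information.

### 5.2 Reconstruction and Composable Complexity Measures

For an algorithm on $m$ records, let $\mathrm{CMI}(A)=\sup_{\tilde z}I(S;A(\tilde z_S))$ be its distribution-free CMI. A *re-encoding* of $A$ is an algorithm

$$z\mapsto A\big(\psi_1(z_{\pi(1)}),\dots,\psi_m(z_{\pi(m)})\big),$$

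where the permutation $\pi$ and the maps $\psi_j$ into the domain of $A$ are fixed. Let $R_\delta(A)$ be the least number of re-encodings whose independent runs on a uniform $S\in\{0,1\}^m$ allow $S$ to be estimated with an expected error fraction at most $\delta$.

Call a function $\mathcal C$ from algorithms on $m$ records to $[0,\infty]$ a *composable cost* if it has the following properties.

1. Re-encoding does not increase the cost.
2. Running $A_1,\dots,A_n$ independently on the same data and postprocessing their outputs costs at most $\sum_i\mathcal C(A_i)$.
3. An algorithm that reproduces, in expectation, 99% of $m$ uniformly random binary labels costs at least $m$.

Up to scaling, property 3 follows from any bound $\mathrm{gen}\le\omega(\mathcal C/m)$ that is valid for independent records and has $\omega(t)\to0$ as $t\to0$. To see this, take record $j$ to be the pair $(j,S_j)$ and predict its label from $j$.

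**Theorem 5.** *(a) For every algorithm with $\mathrm{CMI}(A)>0$ and every $0<\delta\le1/4$,*

$$\frac{(\log2-H_2(\delta))\,m}{\mathrm{CMI}(A)}\le R_\delta(A)\le\frac{Cm\log(1/\delta)}{\mathrm{CMI}(A)}.$$

*(b) The function $2\,\mathrm{CMI}$ is a composable cost. Every composable cost satisfies $\mathcal C(A)\ge c\,\mathrm{CMI}(A)$ for all $A$.*

Steinke and Zakynthinou (2020) showed separately that compression, privacy and several notions of distributional stability imply small CMI. Part (b) shows that every notion with properties 1–3 must do so. The attack in part (a) is non-adaptive, but its decoder need not be efficient.

## 6 Conclusion

Shared membership bits measure the leakage of a learner truncated at the number of bits. Combining logarithmically many truncation levels gives the best generalization bound available from supersample informations. The underlying comparison inequality also identifies CMI as the smallest composable cost. We have not optimized the constants, and the corresponding characterization under adaptive composition remains open.

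## Appendix A. Preparatory Definitions and Lemmas

For $F\ge0$, put $\operatorname{Ent}F=\mathbb EF\log F-\mathbb EF\log\mathbb EF$. This functional is convex and homogeneous of degree one, hence subadditive. With $\varphi(t)=t\log t-t+1\ge0$, we have $\operatorname{Ent}F=\mathbb E\varphi(F)-\varphi(\mathbb EF)$.

Let $Z^D$ denote $Z$ with the records in $D\subseteq[N]$ freshly resampled. Call a random set $D$ *$\theta$-spread* if

$$\mathbb P(D\cap T=\emptyset)\le(1-\theta)^{|T|}\quad\text{for all }T\subseteq[N].$$

A uniform subset of relative size $\theta$ is $\theta$-spread. So is a union of independent such subsets, one in each task. Hence, in both kinds of scheme and for fixed $v,v'$,

$$(Z[v],Z[v'])\overset{d}{=}(Z,Z^D),\quad\text{with } D\text{ independent of }Z\text{ and }\theta(v,v')\text{-spread}. \tag{2}$$

For pool schemes, (2) holds after listing $Z[v]$ in uniformly random order and reordering $Z[v']$. Neither operation affects the learner.

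**Lemma 6 (Hypercontractivity).** *Let $u$ be a function on the cube whose support has density at most $\beta\le1$, with Fourier coefficients $\hat u(T)$. For $\theta\in[0,1]$,*

$$\sum_T(1-\theta)^{|T|}\hat u(T)^2\le\beta^{\theta/2}\langle u^2\rangle.$$

*Proof.* Bonami's inequality (O'Donnell, 2014, Chapters 9–10) bounds the left side by $\|u\|_{2-\theta}^2$. By Hölder's inequality, this is at most $\beta^{\theta/(2-\theta)}\langle u^2\rangle$. ∎

**Lemma 7 (Haussler and Opper, 1997).** *If $\mathrm{KL}(P_{Y|v}\|P_{Y|v'})\le k\,\theta(v,v')$ for all $v,v'$, then $I(V;Y)\le\Lambda(k)$.*

*Proof.* Convexity of log-sum-exp gives $\mathrm{KL}(P_{Y|v}\|P_Y)\le-\log\mathbb E\exp\{-\mathrm{KL}(P_{Y|v}\|P_{Y|V'})\}\le\lambda_v(k)$. Average over $v$. ∎

Define the convex, nonincreasing function $\chi(q)=(\log(1/q)-2)_+$.

**Lemma 8.** *Let $F=F(V)\ge0$. Where $F(v)>0$, put $q(v)=\mathbb E\min\{1,F(V')/F(v)\}$. Then*

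$$\text{(a)}\ \ \mathbb E\big(\sqrt{F(V)}-\sqrt{F(V')}\big)^2\le2\operatorname{Ent}F,\qquad \text{(b)}\ \ \mathbb E\big[F(V)\chi(q(V))\big]\le3\operatorname{Ent}F.$$

*Proof.* By homogeneity, assume $\mathbb EF=1$. Since $t\log t\ge2(t-\sqrt t)$,

$$\operatorname{Ent}F\ge2(1-\mathbb E\sqrt F)\ge1-(\mathbb E\sqrt F)^2,$$

which is (a).

For (b), put $\Psi(t)=\mathbb E\min\{F,t\}$, so that $q=\Psi(F)/F$. Suppose first that $\operatorname{Ent}F\le1/2$. Pinsker's inequality gives $\Psi(1)\ge1/2$. As $\Psi$ is concave and nondecreasing, $\Psi(t)\ge\min\{t,1\}/2$. Therefore $F\chi(q)\le F(\log F-1)_+\le\varphi(F)$, and (b) follows.

Now suppose $\operatorname{Ent}F>1/2$. We have $\Psi(t)\ge\mathbb E[F\mathbf 1\{F\le t\}]$, which is the distribution function of $F$ under the law tilted by $F$. Under that law, $\Psi(F)\le a$ therefore has probability at most $a$. So $\mathbb E[F\log(1/\Psi(F))]\le1$, and

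$$\mathbb E[F\chi(q)]\le\mathbb E[F\log(1/q)]\le\operatorname{Ent}F+1\le3\operatorname{Ent}F.\qquad∎$$

## Appendix B. Omitted Proofs [Comparison Inequality]

### B.1 Reduction to Finite Outputs

Take refining finite partitions that generate the $\sigma$-field of the output space, and replace $W$ by its cell. Each mutual information increases to its original value. By martingale convergence, the bounded function $f$ converges almost surely. Thus $h$ converges, and $\imath$ converges almost surely. Since $t\mathbf 1\{t>3\}$ is lower semicontinuous, Fatou's lemma carries Theorem 1 to the limit. Inequality (4) below also passes to the limit.

We therefore assume that the output set is finite, and write $p_w(z)=\mathbb P(A(z)=w)$. For a fixed set $D$, let

$$h(D)=\mathbb E\sum_w\Big(\sqrt{p_w(Z)}-\sqrt{p_w(Z^D)}\Big)^2=\mathbb E\big\langle(\sqrt{f(s)}-\sqrt{f(s\oplus\mathbf 1_D)})^2\big\rangle .$$

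The equality holds because $f(s)=p_W(\tilde Z_s)/\mathbb P(W\mid\tilde Z)$. In particular $h=h([N])$.

Let $a_T\ge0$ be the squared norm of the component indexed by $T$ in the Hoeffding decomposition of the vector $(\sqrt{p_w(Z)})_w$. Orthogonality gives

$$h(D)=2\sum_{T:\,T\cap D\ne\emptyset}a_T. \tag{3}$$

So $h(D)\le h$. Also $\langle(\sqrt f-1)^2\rangle\le2(1-\langle\sqrt f\rangle^2)$. The expectation of the right side is the average of $h(D)$ over all $D\subseteq[N]$. Hence

$$\mathbb E\langle(\sqrt f-1)^2\rangle\le h,\qquad\mathbb P(\imath>3)\le2h. \tag{4}$$

The second inequality follows from the first by (1), since $t\le2(\sqrt t-1)^2$ for $t>e^3$.

### B.2 Two Resampling Lemmas

In both lemmas, $D$ is $\theta$-spread and independent of the standard experiment. The first uses dyadic truncation, as in Bakry et al. (1995).

**Lemma 9.** *We have $\mathbb Eh(D)\ge\theta h$ and $\mathbb Eh(D)\ge\frac1{48}\mathbb E[(1-e^{-\theta\imath})\mathbf 1\{\imath>3\}]$.*

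*Proof.* By (3), $\mathbb Eh(D)\ge2\sum_Ta_T(1-(1-\theta)^{|T|})$. This gives the first claim.

Let $s$ be uniform, let $s'$ flip each bit of $s$ independently with probability $\theta/2$, and put $\mathcal E(u)=\mathbb E_{s,s'}(u(s)-u(s'))^2$. By (3) again,

$$\mathbb Eh(D)\ge2\sum_Ta_T\big(1-(1-\theta/2)^{|T|}\big)=\mathbb E\,\mathcal E(\sqrt f).$$

Fix $f$. For $j\ge1$, let $u_j=\min\{(\sqrt f-2^j)_+,2^j\}$. The absolute increments of the $u_j$ sum to at most that of $\sqrt f$, so $\sum_j\mathcal E(u_j)\le\mathcal E(\sqrt f)$.

The support of $u_j$ has density at most $4^{-j}$ by Markov's inequality. Lemma 6 gives

$$\mathcal E(u_j)=2\sum_T\big(1-(1-\theta)^{|T|}\big)\hat u_j(T)^2\ge2(1-2^{-j\theta})\langle u_j^2\rangle .$$

On $\{4^{j+1}\le f<4^{j+2}\}$ we have $u_j^2\ge f/16$ and $f\le2^{6j}$. The latter implies $1-f^{-\theta}\le6(1-2^{-j\theta})$. These sets cover $\{f>e^3\}$, so

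$$\mathcal E(\sqrt f)\ge\tfrac1{48}\big\langle f(1-f^{-\theta})\mathbf 1\{f>e^3\}\big\rangle.$$

Take expectations and use (1). ∎

For fixed $D$, define in the standard experiment

$$p_w^D=\mathbb E[p_w(Z)\mid Z_{D^c}],\qquad\bar p_w^D=\mathbb E[p_w(Z)\mid\tilde Z,S_{D^c}],$$

$$\xi_D=\frac{p^D_W}{\bar p^D_W},\qquad r_D=\min\Big\{1,\frac{p_W^D}{p_W(Z)}\Big\}.$$

Thus $p^D$ averages over fresh records in $D$, while $\bar p^D$ averages only over the two candidates in each pair.

**Lemma 10.** *For $k\ge2$,*

$$\mathbb E\big[r_D^2\,e^{\theta\imath/12}\,\mathbf 1\{\imath>k\}\big]\le8\,\mathbb P(\imath>k/2)+2\,\mathbb Eh(D).$$

*Proof.* **Step 1: passing to the cube.** Fix $D$. Given $(\tilde Z,S_{D^c})$, the output $W$ has law $\bar p^D$. Under the same conditioning, $(p_w^D,\bar p_w^D)$ is the mean of $(p_w(Z^D),p_w(Z))$. Joint convexity of $(\sqrt a-\sqrt b)^2$ gives $\mathbb E(\sqrt{\xi_D}-1)^2\le h(D)$.

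Put $\xi_+=\max\{1,\xi_D\}\le2+2(\sqrt{\xi_D}-1)^2$. Averaging over $D$,

$$\mathbb E[\xi_+\mathbf 1\{\imath>k\}]\le2\,\mathbb P(\imath>k)+2\,\mathbb Eh(D). \tag{5}$$

For a function $u$ on the cube, let $u^D$ be its average over the coordinates in $D$. Put $\sigma=\min\{1,f^D/f\}$ and $\eta=\theta/4$. At the point $S$ we have $p_W^D/p_W(Z)=\xi_Df^D/f$, so $r_D\le\min\{1,\xi_+\sigma\}$. Considering separately the cases $\xi_+\ge f^{\eta/3}$ and $\xi_+<f^{\eta/3}$ gives

$$r_D^2f^{\eta/3}\le\xi_++\sigma^2f^\eta. \tag{6}$$

**Step 2: level sets.** Fix $f$. In this step, $\Pr$ and $\mathrm E$ refer to a uniform point of the cube and to $D$. For $t\ge1$, let $u=\mathbf 1\{f>t\}$ and $\beta=\langle u\rangle\le1/t$. By Lemma 6,

$$\mathrm E(u^D)^2=\sum_T\hat u(T)^2\Pr(D\cap T=\emptyset)\le\beta^{1+2\eta}.$$

Put $g=\min\{f,f^D\}$. Since $f^D$ does not depend on the coordinates in $D$, Cauchy–Schwarz gives

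$$\Pr(g>t)=\mathrm E\big[u^D\mathbf 1\{f^D>t\}\big]\le t^{-\eta}\sqrt{\beta\Pr(f^D>t)}\le\frac{t^{-\eta}}2\big(\Pr(f>t)+\Pr(f^D>t)\big).$$

Let $L=e^{k/2}>2$. Integrating this tail bound,

$$\begin{aligned}\mathrm E[g^{1+\eta}\mathbf 1\{g>2L\}]&=(2L)^{1+\eta}\Pr(g>2L)+(1+\eta)\int_{2L}^\infty t^\eta\Pr(g>t)\,dt\\&\le\tfrac58\Big(\mathrm E[f\mathbf 1\{f>2L\}]+\mathrm E[f^D\mathbf 1\{f^D>2L\}]\Big)\\&\le2\,\langle f\mathbf 1\{f>L\}\rangle .\end{aligned}$$

The last step uses $\mathrm E[f^D\mathbf 1\{f^D>2L\}]\le2\mathrm E(f^D-L)_+\le2\mathrm E(f-L)_+$.

Now consider a point with $f>L^2$. If $f^D\le2L$, then $\sigma^2f^\eta\le4$. Otherwise $g>2L$ and $f\sigma^2f^\eta\le g^{1+\eta}$. By (1), it follows that

$$\mathbb E[\sigma^2f^\eta\mathbf 1\{\imath>k\}]\le4\,\mathbb P(\imath>k)+2\,\mathbb P(\imath>k/2).$$

Combine this with (5) and (6). ∎

### B.3 Proof of Theorem 1

Write $I=I_{\mathfrak S}(A)$ and $F_w(v)=p_w(Z[v])$. Then $I=\mathbb E_\Omega\sum_w\operatorname{Ent}F_w$.

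Draw independent secrets $V,V'$, and then the set $D$ of (2). Take all three independently of the standard experiment.

**Small values of $\lambda_V(\imath)$.** Lemma 8(a) and (2) give

$$\mathbb Eh(D)\le2I. \tag{7}$$

Apply Lemma 9 conditionally on $(V,V')$. Its first inequality and Jensen's inequality give

$$\Lambda(h)\le h\,\mathbb E\theta(V,V')\le2I. \tag{8}$$

Its second inequality, with $\min\{1,t\}\le2(1-e^{-t})$, gives

$$J:=\mathbb E\big[\min\{1,\lambda_V(\imath)\}\mathbf 1\{\imath>3\}\big]\le192\,I. \tag{9}$$

Let $k_v=\inf\{k:\lambda_v(k)\ge6\}$, which may be infinite. Since $\lambda_v(k)\le k$, we have $k_v\ge6$. If $k_v$ is finite, concavity gives $\lambda_v(k_v/2)\ge3$. Therefore

$$\mathbb P(\imath>k_V/2)\le J,\qquad\mathbb E\big[\lambda_V(\imath)\mathbf 1\{3<\imath\le k_V\}\big]\le6J. \tag{10}$$

**Large values of $\lambda_V(\imath)$.** Let $q_v$ be the average of $r_D$ over $(V',D)$ given $V=v$, with the standard experiment held fixed. Let $Q_v$ be the corresponding average of $r_D^2e^{\theta(v,V')\imath/12}$.

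By (2) and concavity of the minimum,

$$\mathbb E\Big[\min\Big\{1,\frac{p_w(Z[V'])}{p_w(z)}\Big\}\,\Big|\,Z[v]=z\Big]$$

is at most the value of $q_v$ at $(Z,W)=(z,w)$. Apply Lemma 8(b) to each $F_w$, and then Jensen's inequality to $\chi$ conditionally on $(V,Z[V])$. Since $\chi$ is nonincreasing, this yields

$$\mathbb E\chi(q_V)\le3I. \tag{11}$$

On $\{\imath>k_v\}$, Cauchy–Schwarz gives $q_v^2\le Q_v\,e^{-\lambda_v(\imath/12)}$. Hence, on this event,

$$\tfrac1{12}\lambda_v(\imath)\le\lambda_v(\imath/12)\le2\log(1/q_v)+\log Q_v\le2\chi(q_v)+4+Q_v.$$

Take expectations and apply Lemma 10 conditionally on $(V,V')$. By (7), (10) and (11),

$$\tfrac1{12}\mathbb E\big[\lambda_V(\imath)\mathbf 1\{\imath>k_V\}\big]\le6I+4J+(8J+4I). \tag{12}$$

Finally, $\Lambda$ is subadditive. Combining (8), (9), (10) and (12),

$$\mathbb E\Lambda(K)\le\Lambda(h)+\mathbb E[\lambda_V(\imath)\mathbf 1\{\imath>3\}]\le122I+150J\le3\cdot10^4\,I.\qquad∎$$

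## Appendix C. Omitted Proofs [Shared Bits and the Optimal Bound]

### C.1 Proof of Theorem 2

We treat both schemes together, with $b=m$ for the mask scheme. The secret consists of $b$ uniform bits. A disagreement in bit $i$ contributes some $\theta_i\ge1/(2b)$ to the distance. Thus

$$\Lambda(k)=-\sum_{i=1}^b\log\frac{1+e^{-k\theta_i}}2\ge\frac b2\big(1-e^{-k/(2b)}\big)\ge\frac{\min\{b,k\}}8.$$

Theorem 1 gives the lower bound.

For the upper bound, condition on the permutations, if there are any. The secret $v$ then determines a standard mask $s(v)$. The information equals $\mathbb E\operatorname{Ent}F$, where $F(v)=f(s(v))$ and $f$ comes from the standard experiment.

Split $F=F_1+F_2$ with $F_1=\min\{F,e^{b+3}\}$. Since $F_2\le2^b\,\mathbb E_VF_2$, subadditivity gives

$$\operatorname{Ent}F\le\mathbb E_V[\varphi(F_1)+bF_2].$$

If $F\le e^3$, the integrand is at most $(F-1)^2\le31(\sqrt F-1)^2$. If $F>e^3$, it is at most $5F\min\{b,\log F\}$.

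Swapping entries within the pairs of $\tilde Z$ shows that the law of $f(s)$ does not depend on $s$. By (1) and (4), the information is therefore at most

$$31h+5\,\mathbb E[\min\{b,\imath\}\mathbf 1\{\imath>3\}]\le C\,\mathbb E\min\{b,K\}.$$

The uniform mask scheme with $n=1$ has information $\mathrm{CMI}_P(A)$. The last claim follows because $K\le3N$. ∎

### C.2 Proof of Theorem 3

**(a)** Theorem 2 and (4) give $I_1\asymp\mathbb E\min\{1,K\}\asymp h$.

The sum $\sum_b\min\{b,k\}/\sqrt b$ over dyadic $b\le N$ is at most $C\sqrt k$ for all $k\ge0$. For $1\le k\le3N$ it is at least $\sqrt{k/6}$, as the largest dyadic $b\le\min\{k,N\}$ shows. Since $K=h$ unless $K>3$, Theorem 2 gives

$$\sqrt N\,\mathcal B\asymp\mathbb E\sqrt K\asymp\sqrt h+\mathbb E[\sqrt\imath\,\mathbf 1\{\imath>3\}].$$

The comparisons with CMI follow from $\mathbb EK/\sqrt{3N}\le\mathbb E\sqrt K\le\sqrt{\mathbb EK}$.

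To bound the gap, put

$$G(s)=\frac1N\sum_j\big(\ell(W,\tilde Z_{j,1-s_j})-\ell(W,\tilde Z_{j,s_j})\big),\qquad X=\sqrt N\,|G|.$$

Then $\langle G\rangle=0$ and $\mathrm{gen}=\mathbb E\langle(f-1)G\rangle$. Under the uniform law, $\sqrt N G$ is $1$-sub-Gaussian. So $\langle e^{3X^2/8}\rangle\le2$, and hence $\langle X^2e^{X^2/4}\rangle\le6$.

Separating cases according to whether $f>\max\{e^3,e^{X^2/4}\}$, we get

$$|f-1|\,X\le2f\sqrt{\log f}\,\mathbf 1\{f>e^3\}+6\,|\sqrt f-1|\,Xe^{X^2/8}.$$

By (1), (4) and Cauchy–Schwarz,

$$\sqrt N\,|\mathrm{gen}|\le2\,\mathbb E[\sqrt\imath\,\mathbf 1\{\imath>3\}]+15\sqrt h.$$

**(b)** We use a noisy-mean classifier with a random signal strength. Let $c_1\le1$ be the constant of Theorem 1, and let the records be uniform on $\{\pm e_1,\dots,\pm e_N\}\subset\mathbb R^N$.

Independently of its data, $A'$ draws $K'$ with the law of the leakage $K$ of $A$. It sets $\varepsilon=\sqrt{K'/(3N)}\le1$ with probability $c_1$, and $\varepsilon=0$ otherwise. It outputs the vector of coordinate signs of

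$$Y=\varepsilon\sum_jZ_j+\gamma,\qquad\gamma\sim\mathcal N(0,\mathrm{Id}_N).$$

Fix a pool scheme and a value of $\varepsilon$. The records are independent, centered unit vectors. So the KL divergence between the laws of $(\Omega,Y)$ under $v$ and $v'$ is $\varepsilon^2N\theta(v,v')$. Lemma 7 and Theorem 1 give

$$I_{\mathfrak S}(A')\le I(V;\Omega,Y\mid\varepsilon)\le c_1\mathbb E\Lambda(K/3)\le I_{\mathfrak S}(A).$$

Take the loss $\ell(w,z)=\mathbf 1\{w\cdot z<0\}$, whose population risk is $1/2$. Write $Y\cdot Z_1=\varepsilon+\zeta$. Given $\varepsilon$, the variable $\zeta$ is symmetric and continuous, so the gap is $\mathbb P(0<\zeta<\varepsilon)$.

With probability $(1-1/N)^{N-1}\ge1/e$, no other record lies on the axis of $Z_1$. In that case $\zeta$ is standard normal. The gap given $\varepsilon$ is therefore at least $0.34\,\varepsilon/e\ge\varepsilon/8$. Averaging and using (a),

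$$\mathrm{gen}(A')\ge\frac{c_1}8\,\mathbb E\sqrt{K/(3N)}\ge c\,\mathcal B(A).$$

**(c)** Monotonicity and validity of $\Phi$ give

$$\Phi\big((I_{\mathfrak S}(A))_{\mathfrak S}\big)\ge\Phi\big((I_{\mathfrak S}(A'))_{\mathfrak S}\big)\ge\mathrm{gen}(A')\ge c\,\mathcal B(A).\qquad∎$$

For the extension to $r$ selected records, let $A_r$ draw the other $N-r$ records itself. It has the same gap as $A$, so (a) applies. In (b), use the leakage of $A_r$ and $\varepsilon^2=K'/(3r)$, and keep all $N$ records in the sum. Conditioning on the unselected records gives the KL divergence $\varepsilon^2r\theta$. The rest of the proof is unchanged.

## Appendix D. Omitted Proofs [Applications]

### D.1 Proof of Theorem 4

Let $Y_i$ consist of the supersample, permutation and output of task $i$. These variables are independent given $S$, and $I_{\rm sh}=I(S;Y_1,\dots,Y_n)$. This gives the upper bound.

**Lower bound.** Consider task $i$ alone, with an arbitrary law for the mask $V$, and let $K_i$ be its leakage. Theorems 1 and 2 and concavity give

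$$I(V;Y_i)\ge c\,\frac{\mathbb EK_i}{3m}\Lambda(3m)\ge\alpha_i\Lambda(m),\qquad\alpha_i=\frac{c_0\,\mathrm{CMI}_{P^i}(A_i)}m,$$

for an absolute constant $c_0\le1$.

Define another observation $Y_i'$. With probability $\alpha_i$, it is the mask with each bit flipped independently with probability $1/4$. Otherwise it is an erasure symbol. The two laws of a noisy bit have KL divergence $\frac12\log3\le1$. By Lemma 7,

$$I(V;Y_i')\le\alpha_i\Lambda(m)\le I(V;Y_i)\quad\text{for every law of }V. \tag{13}$$

In the terminology of Körner and Marton (1977), the channel $Y_i$ is more capable than $Y_i'$.

Take all these observations to be independent given $S$. Apply (13) to the posterior law of $S$ given $(Y_1',\dots,Y_{i-1}',Y_{i+1},\dots,Y_n)$. This lets us replace the observations one at a time, giving

$$H(S\mid Y_1,\dots,Y_n)\le H(S\mid Y_1',\dots,Y_n').$$

The standard inequality $H_2(t)\le2\log2\sqrt{t(1-t)}$ bounds the conditional entropy of a uniform bit by $\log2$ times the Bhattacharyya coefficient of its channel. For $\nu$ noisy copies, this coefficient is $(\sqrt3/2)^\nu$. Averaging over the erasures,

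$$H(S\mid Y_1,\dots,Y_n)\le m\log2\prod_i\Big(1-\alpha_i\big(1-\tfrac{\sqrt3}2\big)\Big)\le m\log2\;e^{-c_0\Sigma/(8m)}. \tag{14}$$

**Reconstruction.** Small entropy alone does not imply small Hamming error, so a further argument is needed. By the quantization of Appendix B.1, we may assume finite outputs.

Each task has CMI at most $m$. We can therefore split the tasks into two groups, each with total CMI at least $(\Sigma-m)/2$. Call their observations $O_1$ and $O_2$, and write $\rho(s\mid O_2)=\mathbb P(S=s\mid O_2)$.

We claim that, for masks $s,s'$ at Hamming distance $d$,

$$\mathbb E\Big[\sqrt{2^d\rho(s'\mid O_2)}\;\Big|\;S=s\Big]\le1. \tag{15}$$

Condition on the permutations of the second group, and bundle the records selected by the same bit. The group is then one learner in a standard experiment with $m$ independent records. Let $D$ be the set where $s$ and $s'$ differ. In the notation of Appendix B.2,

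$$2^d\rho(s'\mid O_2)=\frac{2^dp_W(\tilde Z_{s'})}{\sum_tp_W(\tilde Z_t)}\le\frac{p_W(\tilde Z_{s'})}{\bar p_W^D}=\frac{p_W(\tilde Z_{s'})}{p_W^D}\cdot\xi_D .$$

Given $S=s$, $Z$ and $W$, the training set $\tilde Z_{s'}$ is a fresh resampling of $Z$ on $D$. So the first factor has mean one. Also $\mathbb E\xi_D\le\mathbb E\sum_wp_w^D=1$, and by the symmetry within pairs this remains true given $S=s$. Cauchy–Schwarz proves (15).

Now draw $\hat S$ from the posterior of $S$ given $(O_1,O_2)$. Then $(\hat S,O_1,O_2)$ has the same law as $(S,O_1,O_2)$. Apply the Donsker–Varadhan inequality to the function $\frac12\log\big(2^{d(S,\hat S)}\rho(\hat S\mid O_2)\big)$, with reference law $P_{S,\hat S}P_{O_2|S}$. By (15),

$$\tfrac12\big(\log2\cdot\mathbb E\,d(S,\hat S)-H(S\mid O_2)\big)\le I(\hat S;O_2\mid S).$$

Since $O_1$ and $O_2$ are independent given $S$,

$$I(\hat S;O_2\mid S)\le I(\hat S;O_2\mid S,O_1)\le H(\hat S\mid O_1)=H(S\mid O_1).$$

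Applying (14) to each group gives

$$\frac{\mathbb E\,d(S,\hat S)}m\le3e^{-c_0(\Sigma-m)/(16m)}\le4e^{-c_0\Sigma/(16m)}.\qquad∎$$

### D.2 Proof of Theorem 5

**(a)** Each re-encoding reveals at most $\mathrm{CMI}(A)$ nats about $S$, so $n$ independent runs reveal at most $n\,\mathrm{CMI}(A)$. By the bitwise Fano inequality, an expected error fraction at most $\delta$ requires at least $m(\log2-H_2(\delta))$ nats. This proves the lower bound.

For the upper bound, choose $\tilde z$ such that $A_0(x)=A(\tilde z_x)$ satisfies $I(X;W)\ge\mathrm{CMI}(A)/2$, where $X$ is uniform on $\{0,1\}^m$ and $W=A_0(X)$.

Let $P$ be this uniform law. In a supersample from $P$, the positions whose two candidates differ form a uniform subset $T\subseteq[m]$. So $\mathrm{CMI}_P(A_0)$ is the average over $T$ of $I(X_T;W\mid X_{T^c})$. Independence of the bits gives

$$I(X_T;W\mid X_{T^c})+I(X_{T^c};W\mid X_T)\ge I(X;W).$$

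Hence $\mathrm{CMI}_P(A_0)\ge\mathrm{CMI}(A)/4$.

Apply Theorem 4 to $n$ tasks, all equal to $(A_0,P)$. The expected error fraction is at most $\delta$ for some $n\le Cm\log(1/\delta)/\mathrm{CMI}(A)$. Fix a value of $\Omega$ for which the conditional expected error fraction is at most $\delta$. Each task is then a re-encoding of $A$ applied to $S$.

**(b)** A re-encoding maps supersamples to supersamples, so CMI has property 1. Property 2 follows from conditional independence and data processing. Property 3 holds for $2\,\mathrm{CMI}$ because $\log2-H_2(0.01)>1/2$.

Conversely, let $\mathcal C$ be a composable cost and suppose $\mathrm{CMI}(A)>0$. Run $R_{0.01}(A)$ suitable re-encodings of $A$ and decode. Properties 1–3 give $m\le R_{0.01}(A)\,\mathcal C(A)$. Part (a) now yields $\mathcal C(A)\ge c\,\mathrm{CMI}(A)$. ∎

## References

- I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni and D. M. Roy. Information complexity of stochastic convex optimization: Applications to generalization and memorization. *ICML*, 2024.
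- D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste. Sobolev inequalities in disguise. *Indiana University Mathematics Journal*, 1995.
- J. Baxter. A model of inductive bias learning. *JAIR*, 2000.
- G. Blanc, W. Pires and T. Pitassi. Differential privacy from axioms. arXiv:2511.21876, 2025.
- I. Dinur and K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.
- M. Haghifam, J. Negrea, A. Khisti, D. M. Roy and G. K. Dziugaite. Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms. *NeurIPS*, 2020.
- M. Haghifam, S. Moran, D. M. Roy and G. K. Dziugaite. Understanding generalization via leave-one-out conditional mutual information. *ISIT*, 2022.
- D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 1997.
- F. Hellström and G. Durisi. Generalization bounds via information density and conditional information density. *IEEE JSAIT*, 2020.
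- F. Hellström and G. Durisi. Evaluated CMI bounds for meta learning: Tightness and expressiveness. *NeurIPS*, 2022.
- J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.
- A. Levi and Y. Dagan. A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680, 2026.
- R. Livni. Information theoretic lower bounds for information theoretic upper bounds. *NeurIPS*, 2023.
- Y. Lu, M. Frey, M. Kuijper and J. Zhu. On unified and sharpened CMI bounds for generalization errors. arXiv:2605.21056, 2026.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- M. R. Rammal, A. Achille, A. Golatkar, S. Diggavi and S. Soatto. On leave-one-out conditional mutual information for generalization. *NeurIPS*, 2022.
- A. Rezazadeh, S. T. Jose, G. Durisi and O. Simeone. Conditional mutual information-based generalization bound for meta learning. *ISIT*, 2021.
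- T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
- W. Wen, T. Gong, Y. Dong, Z. Gao and Y.-J. Liu. A unified information-theoretic framework for meta-learning generalization. arXiv:2501.15559, 2025.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
- R. Zhou, C. Tian and T. Liu. Individually conditional individual mutual information bound on generalization error. *IEEE Transactions on Information Theory*, 2022.
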